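# Uniformly Consistent Estimation of Causal Effects with Hidden Confounders and without Faithfulness, Under a Trembling-Hand Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Robins et al. (2003) showed that hidden confounders rule out uniformly consistent estimation of causal effects, even when the time order is known and the distribution is faithful. The usual remedies strengthen faithfulness, and the $k$-Triangle-Faithfulness results also exclude hidden confounders. We show that, given the time order, both assumptions can be replaced by an assumption about one number. Suppose that an unknown and arbitrarily small fraction $\tau$ of the units receive a random treatment, that we are not told which units they are, and that $\tau$ has a bounded density. We give finite-sample confidence bands, and an estimator that may answer "can't tell", which are valid uniformly over all discrete or smooth causal models. The models may have any number of hidden variables, arbitrarily weak edges and exactly cancelling paths. For discrete variables we find the graphical condition that is necessary and sufficient for learning the interventional distribution from conditional independences. We also show that the width of the bands is optimal up to a logarithmic factor.

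## 1 Introduction

The Causal Markov and Faithfulness Assumptions identify some causal effects from observational data, but they supply no error bound at any sample size. A badly confounded model can be faithful and yet arbitrarily close in distribution to an unconfounded one, even when the time order is known (Robins et al., 2003). Strong Faithfulness restores uniform consistency (Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007; Colombo et al., 2012), but it forbids weak edges and often fails (Uhler et al., 2013). Spirtes and Zhang (2014) admitted weak edges through the $k$-Triangle-Faithfulness Assumption, and Wang and Spirtes (2022) proposed a nonparametric version of it.

However, the last two papers assume that there are no hidden confounders, and Wang and Spirtes ask whether this can be relaxed. All of these guarantees also assume that nature avoids near-cancellations. The standard defence of that assumption is that unfaithful models are rare (Meek, 1995; Boeken et al., 2024). It requires the mechanisms, including the hidden ones, to be generic, and it yields no uniform error bound.

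We let an adversary choose the graph, the hidden variables and every mechanism. Only the rate $\tau$ at which the treatment is assigned by accident is left to chance, with a density bounded by $1/\eta$. We prove three results.

1. There are confidence bands and an estimator for $p(y\mid do(x))$ that are valid uniformly over the adversary's choices (Theorem 3.3).
2. For discrete variables, the estimator determines the interventional distribution for every hidden-variable graph whose independences allow any consistent estimator to do so (Theorem 4.1). If the independences are those of a DAG without hidden variables, it recovers every effect of the treatment that faithfulness would identify without causal sufficiency.
3. For discrete variables, bands with coverage $1-\alpha$ have width of order $1/(\alpha^2\eta^2\sqrt n)$, up to a factor $\sqrt{\log(1/\alpha)}$, and this order cannot be improved (Theorem 4.2).

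The argument is geometric. As $\tau$ varies, the observed distribution moves along a line that ends at a randomized experiment. Conditional independence is a quadratic equation. If it nearly holds at a random point of the line, then with high probability it nearly holds along the whole line. We determine when this fixes the endpoint.

## 2 The Basic Assumptions for Causal Inference

### 2.1 Causal models with hidden variables

Let $\mathbf V=(V_1,\dots,V_d)$ be the observed variables, in a known time order. Each takes values in $[0,1]$ or in a finite set with at least two elements. Densities are taken with respect to the uniform probability measure, and $\|\cdot\|$ is the supremum norm. For $\mathbf W\subseteq\mathbf V$, the members of $\mathbf W$ that precede a variable $R$ form the set $\mathbf W_{<R}$. The sets $\mathbf W_{\le R}$ and $\mathbf W_{>R}$ are defined similarly.

A **causal model** $M$ consists of an arbitrary random element $U$ and equations
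$$V_j=f_j(V_1,\dots,V_{j-1},U).$$
This covers every DAG with hidden variables that respects the time order. We fix a treatment $X$ and an outcome set $\mathbf Y\subseteq\mathbf V\setminus\{X\}$ containing some variable later than $X$.

The treatment **trembles at rate $t$** if, with probability $t$ and independently of $U$, its value is replaced by a uniform draw before it acts on later variables. Write $p_t$ for the resulting density of $\mathbf V$. Then
$$p_t=(1-t)p_0+tp_1. \tag{1}$$
The density $p_1$ describes a randomized experiment, so our target is
$$\theta_M(x,y)=p(y\mid do(x))=p_1(x,y).$$
Trembling does not affect earlier variables. Hence, for every $\mathbf W$ containing $X$ and every $t$,
$$p_1(\mathbf w_{\le X})=p_t(\mathbf w_{<X}). \tag{2}$$

Let $\mathcal M$ be the class of models for which $p_0$ and $p_1$ are $L$-Lipschitz in the continuous coordinates. These densities are uniformly bounded. When all variables are discrete, $\mathcal M$ contains every causal model.

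### 2.2 Faithfulness and the trembling hand

Faithfulness says that every conditional independence is entailed by the causal graph. The $k$-Triangle-Faithfulness Assumption bounds certain dependences from below by $k$ times an edge strength. We use neither, and assume the following instead.

**Trembling-Hand Assumption:** A rate $\tau$ is drawn once from a density on $[0,1]$ bounded by $1/\eta$. This density may depend on $M$. The data are $n$ independent draws from $p_\tau$. Neither $\tau$ nor the identity of the randomized units is observed.

For example, $\tau$ may be uniform on $[0,\eta]$ with $\eta$ as small as we like. We write $P_M$ for the joint law of $\tau$ and the sample. The assumption does not restore faithfulness: a cancellation among variables earlier than $X$, for instance, survives at every rate.

The closest earlier work is that of Entner et al. (2013). Under faithfulness, they certify an adjustment set by a *witness*: a covariate that is associated with the outcome given that set, but not once the treatment is added. Cornia and Mooij (2014) showed that reasoning of this kind can have arbitrarily large errors. Silva and Evans (2016) obtained bounds from user-specified limits on cancellation. Zhao (2026) studies the length of honest intervals after causal discovery with weak edges.

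Other approaches use additional data. Karlsson and Krijthe (2023) use several environments, and Mazaheri et al. (2026) use hard interventions. Kumar and Sinha (2021) separate mixtures of interventions when the causal network is given.

We borrow the term "trembling hand" from Selten (1975), and the idea of slightly perturbing a worst case from Spielman and Teng (2004). The view that a structural independence is one that survives changes of mechanism is due to Pearl (2009).

### 2.3 Witness Algorithm

A **certificate** $c$ consists of a set $\mathbf W\supseteq\{X\}\cup\mathbf Y$ and, for each $R\in\mathbf W_{>X}$, a **witness** $A(R)\in\mathbf W_{\le X}$. The treatment itself may be a witness. Let $m$ be the number of certificates.

Fix $R\in\mathbf W_{>X}$, and put $A=A(R)$ and $\mathbf Z=\mathbf W_{<R}\setminus\{A\}$. For a possibly signed function $f$, define from its margins
$$\Gamma_R(f)(a,a',z,r)=f(a,z,r)f(a',z)-f(a',z,r)f(a,z).$$
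A density $p$ has $\Gamma_R(p)=0$ exactly when $R\perp A\mid\mathbf Z$.

Let $\pi=p(x\mid\mathbf w_{<X})$ be the propensity, regarded as a function of $\mathbf w_{\le X}$. Define
$$\Delta_c(p)=\max_R\|\Gamma_R(p)\|,\qquad T_c(p)=\min_{\mathbf w}p(\mathbf w),\qquad \Lambda_c(p)=\|1/\pi\|,$$
$$\gamma_c(p)=\min_R\,\min_{a,z}\,\max_{a'}\left|\frac1{\pi(a,z)}-\frac1{\pi(a',z)}\right|.$$
Let $\varphi_c(p)(x,y)$ be the $(X,\mathbf Y)$-margin of $p(\mathbf w)/\pi$. This is the usual formula that adjusts for $\mathbf W_{<X}$.

The certificate is **valid at $p$** if $T_c(p)>0$, $\gamma_c(p)>0$ and $\Delta_c(p)=0$. In words, each later variable ignores some argument on which the propensity depends in every context.

Different variables may use different witnesses. Suppose $X$ has parents $A_1,A_2$, each mediator $R_i$ ($i=1,2$) has parents $X,A_i$, and $Y$ has parents $R_1,R_2$. Both covariates confound the effect on $Y$, so neither is a witness in the sense of Entner et al. But $A_2$ is a witness for $R_1$, $A_1$ for $R_2$, and $X$ for $Y$.

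Let $\hat p$ be a histogram. Choose $\epsilon=\epsilon(n,\beta)$ so that $\|\hat p-p\|\le\epsilon$ with probability at least $1-\beta$ for every $L$-Lipschitz density $p$. With $d_0$ continuous variables and a suitable bin width, Bernstein's inequality allows $\epsilon(n,1/n)=O((\log n/n)^{1/(d_0+2)})$. With discrete variables only, Hoeffding's inequality allows $\epsilon(n,\beta)=O(\sqrt{\log(2/\beta)/n})$.

**Witness Algorithm** (inputs $k,\beta\in(0,1)$)

1. Let $\mathcal P$ be the set of $L$-Lipschitz densities within $\epsilon$ of $\hat p$.
2. Keep a certificate $c$ if every $p\in\mathcal P$ has $T_c(p)>0$, $\gamma_c(p)>0$ and
$$\rho_c(p):=\frac{21d\,\Lambda_c(p)^2\,\Delta_c(p)}{k\,\gamma_c(p)\,T_c(p)^2}\le\frac{\gamma_c(p)}4 .$$
3. For each certificate kept, form the set of functions $\theta$ for which some $p\in\mathcal P$ satisfies
$$|\theta(x,y)-\varphi_c(p)(x,y)|\le\rho_c(p)\,p(x,y)\quad\text{for all }x,y.$$
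4. Return the set $\mathcal B$ of smallest diameter among these. If $\mathcal P$ is empty or no certificate is kept, return the set of all functions.

The **Witness Estimator** runs the algorithm with $\beta=1/n$ and $k=\epsilon^{1/4}$, once $\epsilon<1$. It reports a member $\hat\theta$ of $\mathcal B$ if $\mathcal B$ has diameter at most $\sqrt\epsilon$, and otherwise says "can't tell". It does not use $\eta$.

## 3 Nonparametric Case

### 3.1 Uniform consistency in the inference of causal effects

Put $\bar\Delta_c(M)=\max_{t\in[0,1]}\Delta_c(p_t)$. Call a rate $t$ **$k$-stable** for $M$ if
$$\Delta_c(p_t)\ge k\,\bar\Delta_c(M)\quad\text{for every certificate }c.$$
This condition takes the place of $k$-Triangle-Faithfulness. Our first lemma shows that every model satisfies it at most rates. It is the quadratic case of the Remez inequality.

**Lemma 3.1.** *For every $M\in\mathcal M$ and every $c$, the set of $t\in[0,1]$ with $\Delta_c(p_t)<k\bar\Delta_c(M)$ has Lebesgue measure at most $\sqrt{8k}$.*

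*Proof.* Assume $\bar\Delta=\bar\Delta_c(M)>0$. Choose $R$ and a point at which the maximum defining $\bar\Delta$ is attained. Let $g(t)$ be the value of $\Gamma_R(p_t)$ at that point. By (1), $g$ is a polynomial of degree at most two, and $\max_{[0,1]}|g|=\bar\Delta$.

The set in question lies in the closed set $E=\{t\in[0,1]:|g(t)|\le k\bar\Delta\}$. Suppose $E$ has measure $s>0$. Its minimum, a median and its maximum are three points of $E$ whose consecutive gaps are at least $s/2$. Lagrange interpolation at these points gives
$$\bar\Delta\le k\bar\Delta\left(\frac2{s^2}+\frac4{s^2}+\frac2{s^2}\right).$$
Hence $s^2\le8k$. ∎

The next lemma bounds the confounding bias by $\bar\Delta_c(M)$. It makes quantitative a fact that goes back to Yule (1903): a proper mixture of two product distributions is a product only if they share a margin.

**Lemma 3.2.** *Let $p=p_t$ for some $t$, and suppose $T=T_c(p)$ and $\gamma=\gamma_c(p)$ are positive. Put $\Lambda=\Lambda_c(p)$ and*
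$$\rho=\frac{21d\,\Lambda^2\,\bar\Delta_c(M)}{\gamma T^2}.$$
*If $\rho\le\gamma/4$, then $|p_1(\mathbf w)/p(\mathbf w)-1/\pi|\le\rho$ everywhere. Consequently,*
$$|\theta_M(x,y)-\varphi_c(p)(x,y)|\le\rho\,p(x,y).$$

*Proof.* Write $q=p_1$ and $\bar\Delta=\bar\Delta_c(M)$. For $R\in\mathbf W$, let $\ell_R=q(\mathbf w_{\le R})/p(\mathbf w_{\le R})$. By (2), $\ell_X=1/\pi$. We show by induction that each later variable changes this ratio by at most $\rho/d$.

Let $R\in\mathbf W_{>X}$, and let $\ell^-$ be the ratio for its predecessor in $\mathbf W$. By the induction hypothesis, $|\ell^--1/\pi|\le\rho\le\gamma/4$. Fix $(a,z,r)$ and put $\lambda=\ell^-(a,z)$. The definition of $\gamma$ gives an $a'$ with
$$|\ell^-(a',z)-\lambda|\ge\gamma/2.$$
The signed function $f=q-\lambda p$ has $f(a,z)=0$. Therefore, at the point $(a,a',z,r)$,
$$\Gamma_R(f)=p(a,z,r)\,p(a',z)\,\bigl(\ell_R(a,z,r)-\lambda\bigr)\bigl(\ell^-(a',z)-\lambda\bigr). \tag{3}$$
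On the other hand, $\Gamma_R$ is a quadratic form, so
$$\Gamma_R(f)=\Gamma_R(q)-\lambda\Bigl[4\Gamma_R\bigl(\tfrac{p+q}2\bigr)-\Gamma_R(p)-\Gamma_R(q)\Bigr]+\lambda^2\Gamma_R(p).$$
The densities $p$, $q$ and $(p+q)/2$ all lie on the segment (1). Thus
$$|\Gamma_R(f)|\le(1+6\lambda+\lambda^2)\bar\Delta\le2(1+\lambda)^2\bar\Delta.$$
Since $\Lambda\ge1$ and $\gamma\le\Lambda$, we have $1+\lambda\le9\Lambda/4$. Every margin of $p(\mathbf w)$ is at least $T$, so (3) gives
$$|\ell_R(a,z,r)-\ell^-(a,z)|\le\frac{81\Lambda^2\bar\Delta}{4\gamma T^2}\le\frac\rho d .$$
This completes the induction. For the last claim, multiply by $p(\mathbf w)$ and integrate out $\mathbf W\setminus(\{X\}\cup\mathbf Y)$. ∎

Say that an estimator **answers at $p$** if, for samples from $p$, its probability of saying "can't tell" tends to zero.

**Theorem 3.3.**

(a) *If $t$ is $k$-stable for $M\in\mathcal M$ and the sample comes from $p_t$, then $\theta_M\in\mathcal B$ with probability at least $1-\beta$. Under the Trembling-Hand Assumption, for every $n$,*
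$$\sup_{M\in\mathcal M}P_M(\theta_M\notin\mathcal B)\le\beta+\frac{m\sqrt{8k}}\eta .$$

(b) *Suppose $c$ is valid at an $L$-Lipschitz density $p$. There is a constant $C$ such that $\|\hat p-p\|\le\epsilon\le k/C$ implies $\operatorname{diam}\mathcal B\le C\epsilon/k$. It depends only on the sample space, $L$, and lower bounds for $T_c(p)$ and $\gamma_c(p)$.*

(c) *The Witness Estimator answers at every such $p$. Under the Trembling-Hand Assumption,*
$$\lim_{n\to\infty}\ \sup_{M\in\mathcal M}P_M\bigl(\hat\theta\text{ is reported and }\|\hat\theta-\theta_M\|>\sqrt\epsilon\,\bigr)=0 .$$

*Proof.* (a) With probability at least $1-\beta$ we have $p_t\in\mathcal P$. Stability gives $\bar\Delta_c(M)\le\Delta_c(p_t)/k$. For every certificate kept, the number $\rho$ of Lemma 3.2 is then at most $\rho_c(p_t)\le\gamma_c(p_t)/4$. So every set formed in step 3 contains $\theta_M$. By Lemma 3.1 and a union bound, $\tau$ fails to be $k$-stable with probability at most $m\sqrt{8k}/\eta$.

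(b) The set $\mathcal P$ contains $p$, and each of its members $p'$ is within $2\epsilon$ of $p$. The functionals $\Delta_c,T_c,\Lambda_c,\gamma_c,\varphi_c$ are Lipschitz on bounded densities whose $\mathbf W$-margins are bounded below. Hence $\Delta_c(p')=O(\epsilon)$ and $\rho_c(p')=O(\epsilon/k)$. When $\epsilon/k$ is small enough, $c$ is kept and its set lies within $O(\epsilon/k)$ of $\varphi_c(p)$.

(c) By (b), for large $n$ the diameter is at most $C\epsilon^{3/4}\le\sqrt\epsilon$ with probability at least $1-1/n$. A reported error greater than $\sqrt\epsilon$ implies $\theta_M\notin\mathcal B$. By (a), this has probability at most $1/n+m\sqrt8\,\epsilon^{1/8}/\eta$, uniformly in $M$. ∎

### 3.2 Several treatments

The same argument certifies the g-formula for a sequence of treatments. Let $X_1,\dots,X_J$, in time order, tremble independently. Let their rates be independent, each with density at most $1/\eta$, and assume that $p_t$ is $L$-Lipschitz for all $t\in[0,1]^J$.

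Fix a set $\mathbf W$ that contains the treatments and ends with a non-treatment. For each $j$ and each non-treatment $R\in\mathbf W_{>X_j}$, fix a witness in $\mathbf W_{\le X_j}$. Define $\Delta$ and $\gamma$ by maximizing and minimizing over these pairs, using the propensity $\pi_j$ of $X_j$. All densities below are margins on $\mathbf W$.

**Proposition 3.4.** *For all $T_0,\gamma_0>0$ there is a $C$, independent of the model and of $k$, such that the following holds with probability at least $1-J\sqrt{8k}/\eta$. If $\min p_\tau\ge T_0$ and $\gamma(p_\tau)\ge\gamma_0$, then*
$$\Bigl\|p_{(1,\dots,1)}-\frac{p_\tau}{\pi_1\cdots\pi_J}\Bigr\|\le\frac{C\,\Delta(p_\tau)}{k^J}.$$

*Proof.* Let $\bar\Delta=\max_t\Delta(p_t)$. This equals $|g(t^*)|$ for some $t^*$ and some entry $g(t)$ of some $\Gamma_R(p_t)$. The function $g$ has degree at most two in each rate. Replace the coordinates of $t^*$ by those of $\tau$, one at a time, and apply the proof of Lemma 3.1 at each step. This gives $\Delta(p_\tau)\ge k^J\bar\Delta$ with the stated probability.

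It remains to bound the left side by $C\bar\Delta$. The left side is uniformly bounded, so we may assume that $\bar\Delta$ is small. Let $p^j$ have rates $(\tau_1,\dots,\tau_j,1,\dots,1)$. Under $p^j$ the propensity of $X_j$ is $\pi_j$.

Apply the proof of Lemma 3.2 with $p=p^j$ and $q=p^{j-1}$. Later treatments leave the ratio unchanged, since they are uniform given the past under both densities. If $p^j$ is bounded below, we obtain
$$p^{j-1}/p^j=1/\pi_j+O(\bar\Delta).$$
Since $1/\pi_j$ is bounded below, so is $p^{j-1}$. Multiplying these relations for $j=J,\dots,1$ proves the claim. ∎

## 4 Discrete Case

We return to one treatment. In this section each variable $Z$ takes values $0,\dots,n_Z-1$.

### 4.1 Completeness of the algorithm

Let $G$ be a DAG on $\mathbf V$ and some hidden variables that respects the time order. We use the standard form in which the hidden variables have no parents. Each has finitely many states, and at least two. Parents and ancestors below are observed ones, and each variable is its own ancestor. A set is *ancestral* if it contains the ancestors of its members.

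The **districts** of $\mathbf C\subseteq\mathbf V$ are its connected components when two members are joined if they share a hidden parent.

Let $\mathbf W$ be the set of ancestors of $\{X\}\cup\mathbf Y$. For $R\in\mathbf W$, let $D_R$ be the district of $R$ in $\mathbf W_{\le R}$, and put $B_R=D_R\cup pa(D_R)$. Consider the condition
$$\text{there is no }R\in\mathbf W_{>X}\text{ with }B_X\subseteq B_R. \tag{$\star$}$$

We use two results of Richardson (2003).

- **(F1)** $R$ is d-separated from $\mathbf W_{<R}\setminus B_R$ by $B_R\setminus\{R\}$.
- **(F2)** Three sets satisfy a d-separation exactly when they satisfy the corresponding separation in an undirected graph on their ancestors. In that graph, each district of the ancestral set, together with its parents, is made complete.

By (F2), a distribution obeys all d-separations of $G$ if each of its ancestral margins is a product, over the districts $D$ of that margin, of nonnegative functions of $D\cup pa(D)$.

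Let $\mathcal R_G$ be the set of positive distributions on $\mathbf V$ with two properties. Their conditional independences are exactly the d-separations of $G$. Their propensity $p(x\mid\mathbf w_{<X})$ is nonconstant in each $A\in B_X$ at every value of its other arguments. This set is relatively open among the positive distributions that obey the d-separations.

Almost every choice of probability tables for $G$ gives a member of $\mathcal R_G$. The first property holds almost everywhere by Meek (1995). For the second, constancy in $A$ in one context is a polynomial condition on the tables. If it held for all tables, then by relabelling values it would hold in all contexts. This is plainly false for $A=X$. For $A\ne X$ it contradicts the first property, because $A$ is joined to $X$ by a path whose observed interior vertices are colliders in $\mathbf W_{<X}$.

Call an estimator **consistent** if, with $\tau$ uniform on $[0,\eta]$, its probability of reporting an answer with error above $\delta$ tends to zero for each fixed $M$ and $\delta>0$.

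**Theorem 4.1.** *Suppose that the district of $X$ in $\mathbf V$ lies in $\mathbf W$. This holds for every $G$ when $\mathbf Y=\mathbf V\setminus\{X\}$, and for every $\mathbf Y$ when $X$ has no hidden parent in $G$.*

(a) *If $(\star)$ holds, the Witness Estimator answers at every $p\in\mathcal R_G$.*

(b) *If $(\star)$ fails, no consistent estimator answers at every $p\in\mathcal R_G$. This remains true if any further variables tremble, at independent rates uniform on $[0,\eta]$, and the target is the effect of $X$ in that population.*

*Proof.* (a) Choose $A(R)\in B_X\setminus B_R$. By (F1) and the definition of $\mathcal R_G$, this certificate is valid throughout $\mathcal R_G$. Apply Theorem 3.3(c).

(b) We construct models that obey the independences of $G$ at every rate and have different effects.

*Step 1: a perturbation.* There are two cases.

- Some $R\in\mathbf W_{>X}$ has $X\in D_R$. Choose such an $R$. Then $D_X\subseteq D_R$, and so $B_X\subseteq B_R$.
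- No such $R$ exists. Choose any $R\in\mathbf W_{>X}$ with $B_X\subseteq B_R$. Here $D_X$ is a district of $\mathbf W$, hence of $\mathbf V$ by hypothesis, and it is disjoint from $D_R$.

Put $D=D_R$ and $S=D\cup D_X$. Let $H$ be the set of members of $D$ that have no proper descendant in $D$. Then $R\in H$, and $R$ is the last member of $S$. Since $S\subseteq B_R$, every member of $S$ is an ancestor of $H$, and no member of $H$ has a proper descendant in $S$.

Fix positive tables $p_Z$ for $G$. Let $t$ be the vector of rates, with $t_Z=0$ if $Z$ does not tremble. Following Tian and Pearl (2002), define
$$Q_t[\mathbf C](v)=E_U\prod_{Z\in\mathbf C}\Bigl((1-t_Z)\,p_Z(z\mid v_{pa(Z)},U)+t_Z/n_Z\Bigr).$$
This is a positive function of $\mathbf C\cup pa(\mathbf C)$, and it factors over the districts of $\mathbf C$. Summing over a member of $\mathbf C$ with no child in $\mathbf C$ deletes that member. The observed mass function is $Q_t[\mathbf V]$.

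Put $\chi(z)=1\{z=0\}-1\{z=1\}$ and $\chi_H=\prod_{Z\in H}\chi(z)$, and let
$$\Psi_t=\chi_H\,Q_t[\mathbf V\setminus S].$$
This is an interaction on a "head" in the sense of Evans and Richardson (2014). It does not depend on $t_X$.

*Step 2: for small $u$, $Q_t[\mathbf V]+u\Psi_t$ obeys the d-separations.* Let $N$ be ancestral.

Suppose first that some $Z\in H$ is not in $N$. The proper descendants of $Z$ lie outside $N\cup S$. Sum them out of $\Psi_t$ in reverse time order. Only the factor $\chi(z)$ then depends on $z$, and it sums to zero. So the margin on $N$ is unperturbed.

Suppose instead that $H\subseteq N$. Then $S\subseteq N$, and the margin is $Q_t[N]+u\chi_HQ_t[N\setminus S]$. Let $D'$ be the district of $N$ containing $D$. The margin is the product of the factors $Q_t$ of all other districts of $N$ with
$$Q_t[D']+u\chi_HQ_t[D'\setminus D]\qquad\text{or}\qquad Q_t[D']+u\chi_H\frac{Q_t[D'\setminus D]}{Q_t[D_X]},$$
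in the first and second case respectively. Now $Q_t[D_X]$ is a function of $B_X\subseteq B_R\subseteq D'\cup pa(D')$. So both expressions are functions of $D'\cup pa(D')$, and (F2) applies.

*Step 3: the perturbations come from causal models.* A model defines a kernel
$$K(v^*\,\|\,v)=P\bigl(f_j(v_{<j},U)=v_j^*\text{ for all }j\bigr).$$
At rates $t$ its observed mass function is
$$\sum_{v^*}K(v^*\,\|\,v)\prod_Z\bigl((1-t_Z)1\{z^*=z\}+t_Z/n_Z\bigr). \tag{4}$$
Conversely, let $K$ be a positive probability kernel whose margin on $v^*_{\le j}$ depends on $v$ only through $v_{<j}$, for each $j$. Then $K$ comes from a model. Take $U$ to consist of $d$ independent uniform variables. Let $f_j$ use the $j$th of them to draw $v_j^*$ from its conditional law given $v_{<j}$ and the values of $f_1,\dots,f_{j-1}$.

Let $K_{\mathbf C}(v^*\|v)=E_U\prod_{Z\in\mathbf C}p_Z(z^*\mid v_{pa(Z)},U)$. Put $\xi(x)=\chi(x)$ if $X\in H$, and $\xi(x)=1$ otherwise. Define
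$$K^{u,b}=K_{\mathbf V}+\Bigl(u+b\,\frac{n_X}{n_X-1}1\{x^*\ne x\}\Bigr)\,\xi(x)\prod_{Z\in H\setminus\{X\}}\chi(z^*)\;K_{\mathbf V\setminus S}.$$
This is positive for small $u$ and $b$. The added term sums to zero over $r^*$, so it contributes nothing to margins that end before $R$. Its margins that end at or after $R$ involve only earlier coordinates of $v$, because $X$ precedes $R$. Hence $K^{u,b}$ comes from a model $M(u,b)$.

By (4), the observed mass function of $M(u,b)$ is
$$Q_t[\mathbf V]+(u+bt_X)\,\omega_t\Psi_t,\qquad\text{where }\omega_t=\prod_{Z\in H\setminus\{X\}}(1-t_Z). \tag{5}$$

*Step 4: the perturbation changes the effect.* Let $\psi_t$ be the $(X,\mathbf Y)$-margin of $\Psi_t$. We claim that $\psi_0\not\equiv0$ for almost all tables. It is polynomial in the tables, so one example suffices, even with zero entries.

No $Z\in H\setminus\{X\}$ is an ancestor of $X$, because $X\in S$. So each such $Z$ has a directed path to $\mathbf Y$, possibly of length zero, whose later vertices avoid $S$. Stop each path at its first member of $\mathbf Y$, and let $F$ be the set of vertices on these paths.

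Let each member of $F\setminus\mathbf Y$ choose one child in $F$. Make each member of $F\setminus S$ the sum modulo two of the vertices that chose it. Set all other variables outside $S$ to zero. Under $Q_0[\mathbf V\setminus S]$, the parity of $F\cap\mathbf Y$ then equals the parity of $H\setminus\{X\}$. Since $\chi(z)(-1)^z=1\{z\le1\}$, summing $\psi_0(0,y)$ against the sign of this parity gives a positive number. This proves the claim.

*Step 5: no consistent estimator can answer.* Fix positive tables with $Q_0[\mathbf V]\in\mathcal R_G$ and $\psi_0\not\equiv0$. By continuity and Step 2, there is $\sigma\in(0,\min(\eta,1/2)]$ with the following property. When $u$, $b$ and all rates lie in $[0,\sigma]$, the model $M(u,b)$ exists, (5) lies in $\mathcal R_G$, and $\omega_t\|\psi_t\|$ is bounded away from zero.

Take $b=\sigma/2$, $u\in[0,\sigma/2]$ and $u'=u+bt_X$. By (5), $M(u,b)$ and $M(u',0)$ have the same distribution at rates $t$. Their effects are found by setting $t_X=1$ in (5), with $u$ and $u'$ held fixed. They differ by a fixed nonzero multiple of $b(1-t_X)\omega_t\psi_t$. So there is a $\delta>0$ such that any answer has error above $\delta$ for one of the two models.

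Draw $u$ uniformly from $[0,\sigma/2]$ and the trembling rates uniformly from $[0,\sigma]$. Both $(t,u)$ and $(t,u')$ have bounded densities. By consistency and dominated convergence, the average probability of an error above $\delta$ tends to zero in both families. Hence the average probability of answering tends to zero, and it cannot tend to one at every member of $\mathcal R_G$. ∎

Suppose $G$ has no hidden variables. Then $(\star)$ says that each child of $X$ among the ancestors of $\mathbf Y$ is nonadjacent to some parent of $X$. That is, these edges are *visible* in the sense of Zhang (2008). An invisible edge can be confounded without changing any observed d-separation, so faithfulness does not identify the effect either. For such distributions, giving up faithfulness loses no effect of $X$.

For other graphs the two assumptions differ. Let $A\to X$, and let $X$ and a later variable $Y$ be connected only by a hidden common cause. Under faithfulness, $A\perp Y$ shows that $X$ has no effect on $Y$. Here $(\star)$ fails, so this inference does not survive the loss of faithfulness, even if all three variables tremble.

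### 4.2 Optimal width of the confidence bands

Take $\beta=\alpha/2$ and $k=(\alpha\eta/m)^2/32$ in Theorem 3.3. The band then has coverage at least $1-\alpha$ for every model. At a distribution with a valid certificate, and for large $n$, its width is
$$O\left(\frac{\sqrt{\log(2/\alpha)}}{\alpha^2\eta^2\sqrt n}\right)$$
with probability at least $1-\alpha/2$. All three powers are necessary.

**Theorem 4.2.** *Let $A,X,Y$ be binary and in this time order, let $\alpha\le1/10$, and let $\tau$ be uniform on $[0,\eta]$ with $\eta\le1/2$. Suppose an interval covers $P(Y=1\mid do(X=1))$ with $P_M$-probability at least $1-\alpha$ for every $M$. Then there is an unconfounded model under which, with probability greater than $1/2$, its length is at least*
$$\frac1{40}\min\Bigl(1,\frac1{400\,\alpha^2\eta^2\sqrt n}\Bigr).$$
*In this model the witness $A$ gives a valid certificate, with $T_c$ and $\gamma_c$ bounded below by absolute constants.*

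*Proof.* Put $J=\lfloor1/(10\alpha)\rfloor$, $h=\eta/J\le20\alpha\eta$, and $\delta=\frac1{20}\min(1,1/(h^2\sqrt n))$.

Let $A$ be a fair coin, and let $X^*$ be the treatment before trembling. Set $P(X^*=1\mid a)=e(a)$, with $e(0)=1/4$ and $e(1)=3/4$, and write $e_t=(1-t)e+t/2$.

For $s\in[0,\eta]$ and $u\in[-1/8-\delta,\,1/8]$, define a model $M_{s,u}$ by its potential outcomes. Let $Y(0)$ be an independent fair coin, and let
$$P(Y(1)=1\mid X^*=1,a)=\tfrac12+u-\frac{\delta s\,e_s(a)}{e(a)},$$
$$P(Y(1)=1\mid X^*=0,a)=\tfrac12+u+\frac{\delta(2-s)\,e_s(a)}{1-e(a)}.$$
These numbers lie within $1/8+7\delta<1/2$ of $1/2$. The target equals $1/2+u+\delta(1-s)$. At rate $t$,
$$P(Y=1\mid X=1,a)=\tfrac12+u+\delta(t-s)\frac{e_s(a)}{e_t(a)}. \tag{6}$$

Let $N_{u'}$ be the unconfounded model that differs only in that $Y(1)$ is an independent coin with mean $1/2+u'$. For $|u'|\le1/4$ and $t\le1/2$, it has a valid certificate as claimed.

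Let $t\in[s,s+h]\subseteq[0,\eta]$ and $u'=u+\delta(t-s)$. Since $|e_s-e_t|\le h/4$ and $e_t\ge1/4$, (6) differs from $1/2+u'$ by at most $\delta h^2$. The Kullback–Leibler divergence of the sample under $M_{s,u}$ from the sample under $N_{u'}$, both at rate $t$, is therefore at most $6n\delta^2h^4$. By Pinsker's inequality, their total variation distance is at most $1/10$. Yet their targets differ by $\delta(1-t)\ge\delta/2$.

Let $g(t,u')$ be the probability, under $N_{u'}$ at rate $t$, that the interval contains $1/2+u'$ and is shorter than $\delta/2$. Such an interval misses the target of $M_{s,u}$. Coverage under $M_{s,u}$ gives
$$\frac1\eta\int_s^{s+h}\Bigl(g\bigl(t,u+\delta(t-s)\bigr)-\frac1{10}\Bigr)dt\le\alpha .$$
Integrate over $u$, whose range has length at most $0.3$. For each $t$, the shifted range contains $[-1/8,1/8]$. Summing over $s=0,h,\dots,(J-1)h$ yields
$$\frac1\eta\int_0^\eta\int_{-1/8}^{1/8}g(t,u')\,du'\,dt\le0.3\Bigl(J\alpha+\frac1{10}\Bigr)\le0.06 .$$
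So for some $u'\in[-1/8,1/8]$, the average of $g(t,u')$ over $t$ is at most $0.24$. Under $N_{u'}$ the interval covers with probability at least $0.9$. Its length is thus at least $\delta/2$ with probability at least $0.66$. The bound $h\le20\alpha\eta$ finishes the proof. ∎

## 5 Discussion

Given the time order, uniformly valid causal inference needs neither faithfulness nor causal sufficiency. It is enough that the amount of accidental randomness in the treatment is not itself finely tuned. The guarantee is worst-case over the causal model and averages over that one number. Theorem 4.2 shows that the averaging is needed: at a fixed sample size, honest intervals have length bounded away from zero as $\eta\to0$. It also shows that a small $\eta$ is expensive, since the required sample size grows as $\eta^{-4}$.

Several questions remain open. Unlike Wang and Spirtes (2022), we use the time order, and we do not characterize what can be learned without it. Theorem 4.1 settles the joint interventional distribution for every graph, but not marginal effects when the district of the treatment extends outside $\mathbf W$. For several treatments we have proved only a sufficient condition. Finally, we have used only conditional independences. Any polynomial constraint that holds on a set of rates of positive measure holds along the whole line (1), so other constraints of hidden-variable models may identify further effects.
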